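\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\bar{\Delta}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Dyadic Waiting: Near-Optimal Age of Information at Every Node of a Tree of Non-Preemptive Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how the relays of a status update network should wait before they serve. Updates from an exogenous arrival process are forwarded over a tree of non-preemptive links, whose service times are independent and have general distributions with finite variance. We introduce dyadic waiting, in which each link stores one packet and serves at most one packet per slot of time stamps. Under this policy, the average Age of Information (AoI) of every node is at most $6.4$ times the least value that a causal non-preemptive policy can give to that node alone. If we allow an additive term proportional to the AoI at the source plus the mean service time of the path, the factor becomes $\log_2 e\approx1.44$. An entropy argument shows that this factor is optimal, even for centralized policies. We also approximate the whole trade-off among the nodes. With suitable slots, dyadic waiting matches any causal non-preemptive policy at all nodes at once, within any fixed factor above $1/(\sqrt2\ln2)\approx1.0201$ and an additive term of the same kind. The additive terms are negligible when service is highly variable and arrivals are frequent. Finally, if some node of a network can be reached along two simple paths, then no constant factor can be guaranteed at all nodes for all service distributions.
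\end{abstract}

\section{Introduction}

The Age of Information (AoI) at a receiver is the time since its freshest update was generated \cite{kaul,survey}. For a single link, much is known about keeping it small. References \cite{costa,inoue} analyze queues that discard stale packets, and \cite{yates,sun} show that a source which generates updates at will can gain by leaving the server idle. Zou, Ozel and Subramaniam \cite{zou} move the waiting from the source to the server. They compute the AoI of M/GI/1/1 and M/GI/1/$2^*$ queues with deterministic waiting, and they find large gains for highly variable service. For recent work on a single link that allows preemption, see \cite{li}.

The server in \cite{zou} has no control over the packets it receives, and the same is true of every relay in a network. In a network, however, waiting creates a conflict. Each transmission carries the risk of a long service time, which blocks all nodes behind the link. A distant node bears this risk on many links, so it prefers rare transmissions. A nearby node prefers frequent transmissions, and the two nodes share links. We ask whether one waiting policy can be good for all nodes, and how good it can be.

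The closest earlier work is that of Bedewy, Sun and Shroff \cite{bedewy}. On trees with New Better than Used (NBU) service times, they prove that serving the freshest packet without waiting is near optimal at every node. The gap is at most twice the mean service time of the path \cite[Theorem 2]{bedewy}. For general service times, they prove optimality among non-preemptive work-conserving policies \cite[Theorem 3]{bedewy}. That class excludes waiting, and its loss can be unbounded even on one link. Reference \cite{kaswan} computes the AoI of trees whose links follow independent renewal processes. To our knowledge, no constant-factor guarantee against all causal non-preemptive policies was known for trees with general service times.

In this paper, we obtain such a guarantee for all service distributions with finite variance. Let $A$ be the average AoI at the source and $M_v$ the mean total service time on the path to node $v$. Let $\av_v^*$ be the least average AoI that a causal non-preemptive policy can give to $v$. We prove the following results.
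\begin{itemize}
\item On every tree, one decentralized policy gives each node $v$ an average AoI of at most
\[
\min\{6.4\,\av_v^*,\ (\log_2e)\av_v^*+A+6M_v\}.
\]
Each link needs only a one-packet buffer, and it uses only the mean and variance of the total service time on its own path (Theorem \ref{th:all}).
\item On every tree, any causal non-preemptive policy is matched at all nodes by a dyadic waiting policy, within a factor $1/(\sqrt2\ln2)+8\epsilon$ and an additive term $A+3\epsilon^{-6}M_v$. Here $\epsilon$ is any of $\frac12,\frac14,\dots$ (Theorem \ref{th:region}).
\item The factor $\log_2e$ cannot be lowered, whatever multiple of $A+M_v$ is allowed. This holds already for line networks with Poisson arrivals (Theorem \ref{th:sharp}).
\item A topology admits a constant factor at all nodes, uniformly over the service distributions, if and only if each node has exactly one simple path from the source (Theorem \ref{th:top}).
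\end{itemize}

The main idea is that the variance of a service time acts as a fixed cost per transmission. We prove this in both directions, and it relates the network to multi-echelon lot sizing. The power-of-two rounding and the constant $1/(\sqrt2\ln2)$ come from that field \cite{maxwell,roundy}, and we use the randomized rounding of \cite{teo}. Periods that divide one another have also been used for freshness under scheduling constraints \cite{chen,eywa}. Our lower bound on nested partitions is in the spirit of de Bruijn and Erd\H{o}s \cite{debruijn}, who found the constant $1/\ln2$ for the largest gap of a sequence of points on a circle.

\section{The Model}

The network is a finite directed graph without loops or parallel links. Every node can be reached from the source, node $0$. Packets arrive at the source according to an arbitrary locally finite point process on $(0,\infty)$, and each packet is stamped with its arrival time. Let $u_v(t)$ be the largest stamp that node $v$ has received by time $t$. Initially, all nodes hold a packet with stamp $0$. The instantaneous AoI and the average AoI under a policy $\pi$ are
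\begin{align}
\Delta_v(t)=t-u_v(t),\qquad \av_v(\pi)=\limsup_{H\to\infty}\frac1H\,\E\int_0^H\Delta_v(t)\,dt .
\end{align}
We assume that $A=\av_0$ is finite. For Poisson arrivals of rate $\lambda$, we have $A=1/\lambda$.

Each link serves one packet at a time and cannot preempt it. Links do not interfere with each other. The service times of a link are i.i.d., strictly positive and of finite variance. They are independent of those of other links and of the arrivals. A packet that reaches a node is immediately available to all its outgoing links.

A \textit{policy} decides when each idle link starts a transmission and which available packet it sends. It may be centralized and randomized, use unlimited buffers, resend packets, and know all arrival times in advance. It learns about service times only by observing transmissions as they proceed. Hence, a service time is independent of the history up to the start of its transmission. Expectations include the randomization of the policy. We write $\av_v^*=\inf_\pi\av_v(\pi)$.

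Except in Section \ref{sec:top}, the network is a tree directed away from the source. We denote the parent of $v$ by $v^-$ and call the link into $v$ \textit{link $v$}. Its service time has mean $\mu_v$ and variance $\sigma_v^2$. We write $e\preceq v$ if link $e$ is on the path from $0$ to $v$, and we define
\begin{align}
M_v=\sum_{e\preceq v}\mu_e,\qquad D_v=\Big(\sum_{e\preceq v}\sigma_e^2\Big)^{1/2},\qquad \kappa=\frac{1}{\sqrt2\ln2}=1.0201\ldots
\end{align}
Since $\sigma_e^2\le2D_e(D_e-D_{e^-})$, we have the following telescoping bound, which is familiar from adaptive learning rates \cite{auer}:
\begin{align}\label{eq:tel}
\sum_{e\preceq v}\frac{\sigma_e^2}{2D_e}\le D_v ,
\end{align}
where $0/0=0$. We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

\subsection{Dyadic Waiting Policy}

Let $\tau_v>0$ be slot lengths such that $\tau_v/\tau_{v^-}$ is an integer whenever $v^-\ne0$. Link $v$ uses a grid $P_v$, which is a translate of $\tau_v\mathbb{Z}$. If $v^-=0$, the translation is uniformly random. Otherwise, $P_v$ is chosen uniformly among the $\tau_v/\tau_{v^-}$ translates contained in $P_{v^-}$. These choices are independent and are made once. The \textit{slots} of link $v$ are the intervals $[t,t+\tau_v)$ with $t\in P_v$.

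Under \textit{slotted waiting}, link $v$ stores only the freshest packet of its parent. It also remembers the stamp of the last packet that it took into service, which is initially $0$. \textit{It starts service as soon as it is idle and the stored stamp lies in a later slot than the remembered stamp.} Until then it waits, and newer packets replace the stored one. The rule reads only time stamps, so the relays do not need clocks.

\textit{Dyadic waiting} is slotted waiting with the following slot lengths. Let $\mathcal{T}$ be the set of positive vectors $(T_v)_{v\neq0}$ that are nondecreasing along every path from the source. Given a \textit{base vector} $b\in\mathcal{T}$, we draw one uniform variable $U$ on $[0,1)$ for the whole network and set
\begin{align}
\tau_v=\min\{2^{k+U}:\ k\in\mathbb{Z},\ 2^{k+U}\ge b_v\}.
\end{align}
Then $\log_2(\tau_v/b_v)$ is uniform on $[0,1)$, so
\begin{align}\label{eq:round}
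\E[\tau_v]=\frac{b_v}{\ln2},\qquad \E\Big[\frac1{\tau_v}\Big]=\frac1{2b_v\ln2}.
\end{align}

\subsection{Equivalent Representation of the AoI}

In the equivalent queue of \cite{zou}, a discarded packet is regarded as delivered together with the packet that supersedes it. We extend this convention to all stamps and all nodes by defining
\[
R_v(x)=\inf\{t:u_v(t)\ge x\},\qquad x>0 .
\]
The function $R_v$ is nondecreasing, and $R_v(x)\ge x$. Computing the area of $\{(x,t):u_v(t)<x\le t\le H\}$ in two ways gives
\begin{align}\label{eq:area}
\int_0^H\Delta_v(t)\,dt=\int_0^H\big((R_v(x)\wedge H)-x\big)\,dx .
\end{align}

\subsection{Associated Lot-Sizing Model}

For $T\in\mathcal{T}$, we define
\begin{align}
F_v(T)=\frac{T_v}2+\sum_{e\preceq v}\frac{\sigma_e^2}{2T_e}.
\end{align}
To interpret $F_v$, suppose that link $e$ transmits once every $T_e$ time units. The first term is the mean of a sawtooth of period $T_v$. An unusually long service time $S$ adds a triangle of area about $S^2/2$ to the AoI of every node behind the link, and this accounts for the second term. For weights $\omega_v\ge0$, minimizing $\sum_v\omega_vF_v(T)$ over $\mathcal{T}$ is the classical convex relaxation of lot sizing on a tree \cite{maxwell,roundy}.

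\section{Average AoI for Trees with Dyadic Waiting}

In this section, we compare dyadic waiting with the optimum of each node. We start with a lower bound, which is proved in Appendix \ref{app:lower}.

\begin{Lemma}\label{lm:lower}
Under every policy, $\av_v\ge A+M_v$ and $(\av_v+M_v)^2\ge D_v^2+2M_v^2$. In particular,
\begin{align}\label{eq:D}
D_v\le\av_v+M_v\qquad\text{and}\qquad D_v\le\sqrt2\,\av_v .
\end{align}
\end{Lemma}

The next lemma, proved in Appendix \ref{app:upper}, bounds the AoI of slotted waiting. Delays on earlier links make packets reach a link in bunches. The lemma shows that this effect does not compound with depth. Each link contributes a multiple of its mean and one term of the type in Kingman's bound \cite{kingman}.

\begin{Lemma}\label{lm:upper}
Consider slotted waiting with fixed slot lengths, the largest of which is $\tau_{\max}$. Let $\gamma\ge1$, and suppose that
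\[
\zeta_v\triangleq\Big(\frac32+\gamma\Big)M_v+\sum_{e\preceq v}\frac{\sigma_e^2}{2\tau_e}\le\gamma\tau_v\quad\text{for all }v\ne0 .
\]
Then, for all $v\neq0$ and $H>0$,
\[
\E\int_0^H\Delta_v(t)\,dt\le\E\int_0^H\Delta_0(t)\,dt+(H+\tau_{\max})\Big(\frac{\tau_v}2+\zeta_v\Big)+\frac{\tau_{\max}^2}2 .
\]
\end{Lemma}

\subsection{A Single Receiver}

Suppose that only node $v$ matters. We use only the path to $v$ and give all its links the slot length $D_v+\frac52M_v$. Lemma \ref{lm:upper} applies with $\gamma=1$. Together with Lemma \ref{lm:lower}, it gives
\begin{align}\label{eq:single}
D_v-M_v\le\av_v^*\le D_v+A+4M_v .
\end{align}
Thus, when $A+M_v$ is small relative to $D_v$, the optimal AoI is close to the standard deviation of the total service time.

\subsection{All Receivers at Once}

Let $0<\epsilon\le1$, and let $b\in\mathcal{T}$ satisfy $b_v\ge\epsilon D_v+\frac52M_v$ for all $v$. Set $\gamma=\epsilon^{-2}$. For every value of $U$, inequality (\ref{eq:tel}) gives
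\[
\zeta_v\le\tfrac52\gamma M_v+D_v/\epsilon\le\gamma b_v\le\gamma\tau_v .
\]
We apply Lemma \ref{lm:upper} given $U$, average over $U$ using (\ref{eq:round}), and let $H\to\infty$. Since $\tau_{\max}\le2\max_vb_v$, dyadic waiting with base vector $b$ satisfies
\begin{align}\label{eq:dyadic}
\av_v\le\kappa F_v(\sqrt2\,b)+A+\Big(\frac32+\epsilon^{-2}\Big)M_v .
\end{align}

\begin{Theorem}\label{th:all}
On every tree, dyadic waiting with $b_v=D_v+\frac52M_v$ satisfies, for all $v\ne0$,
\[
\av_v\le(\log_2e)D_v+A+4.31M_v\le\min\big\{(\log_2e)\av_v^*+A+6M_v,\ 6.4\,\av_v^*\big\}.
\]
\end{Theorem}

\begin{IEEEproof}
By (\ref{eq:tel}),
\[
\kappa F_v(\sqrt2\,b)=\frac1{\ln2}\Big(\frac{b_v}2+\sum_{e\preceq v}\frac{\sigma_e^2}{4b_e}\Big)\le\frac{D_v+\frac54M_v}{\ln2}.
\]
The first inequality now follows from (\ref{eq:dyadic}) with $\epsilon=1$. The first term of the minimum follows from $D_v\le\av_v^*+M_v$. For the second term, Lemma \ref{lm:lower} gives $(\log_2e)D_v\le2.05\,\av_v^*$ and $A+4.31M_v\le4.31\,\av_v^*$.
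\end{IEEEproof}

\section{The Trade-off among the Nodes of a Tree}

In this section, we show that the functions $F_v$ approximately describe all achievable AoI vectors.

\begin{Theorem}\label{th:region}
Consider any tree and any $\epsilon\in\{\frac12,\frac14,\frac18,\dots\}$.
\begin{enumerate}
\item[(a)] For every policy $\pi$, there is a $T\in\mathcal{T}$ such that, for all $v\ne0$,
\[
F_v(T)\le\av_v(\pi)+6\epsilon D_v+2\epsilon^{-6}M_v .
\]
\item[(b)] For every $T\in\mathcal{T}$, there is a dyadic waiting policy $\pi'$ such that, for all $v\ne0$,
\[
\av_v(\pi')\le\kappa F_v(T)+\epsilon D_v+A+2\epsilon^{-2}M_v .
\]
\item[(c)] For every policy $\pi$, there is a dyadic waiting policy $\pi'$ such that, for all $v\ne0$,
\[
\av_v(\pi')\le(\kappa+8\epsilon)\av_v(\pi)+A+3\epsilon^{-6}M_v .
\]
\end{enumerate}
\end{Theorem}

The difficulty lies in part (a). A policy can make long services on different links overlap, and a receiver then pays for them only once. Therefore, we cannot charge $\sigma_e^2/2$ to every transmission. We instead thin the transmissions, at a scale that depends on the link, and charge only those that remain. For a finite set $\Gamma\subset(0,H)$, let $Q(\Gamma)$ be the sum of the squared lengths of the intervals into which $\Gamma$ cuts $[0,H]$. The following lemma is proved in Appendix \ref{app:thin}.

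\begin{Lemma}\label{lm:thin}
Fix a tree, a policy and $\epsilon\in\{\frac12,\frac14,\dots\}$. For each $H\ge1$, there are random finite sets $\Gamma_v\subset(0,H)$ and random numbers $N_v\ge|\Gamma_v|$, $v\ne0$, with the following properties.
\begin{enumerate}
\item[(i)] $N_v$ is nonincreasing along every path from the source, and $N_v/H$ lies between two positive constants that do not depend on $H$.
\item[(ii)] If the tree is a line $0\to1\to\dots\to n$, then $\Gamma_1\supseteq\dots\supseteq\Gamma_n$.
\item[(iii)] For every $v\ne0$, as $H\to\infty$,
\[
\frac12\,\E\Big[Q(\Gamma_v)+\sum_{e\preceq v}\sigma_e^2N_e\Big]\le\E\int_0^H\Delta_v(t)\,dt+\big(6\epsilon D_v+2\epsilon^{-6}M_v\big)H+o(H).
\]
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:region}]
(a) Set $T_v(H)=H/(\E[N_v]+1)$. By (i), these vectors lie in a compact subset of $\mathcal{T}$. Hence, they converge to some $T\in\mathcal{T}$ along a sequence $H\to\infty$. The Cauchy--Schwarz inequality gives $Q(\Gamma_v)\ge H^2/(N_v+1)$, so $\E[Q(\Gamma_v)]\ge HT_v(H)$ by Jensen's inequality. Also, $\E[N_e]=H/T_e(H)-1$. We divide (iii) by $H$ and take the limit along the sequence.

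(b) Take $b_v=T_v/\sqrt2+\epsilon D_v+\frac52M_v$. Since $\sqrt2\,b\ge T$, we have
\[
F_v(\sqrt2\,b)\le F_v(T)+\big(\epsilon D_v+\tfrac52M_v\big)/\sqrt2 .
\]
The claim follows from (\ref{eq:dyadic}), because $\kappa/\sqrt2<1$ and $4+\epsilon^{-2}\le2\epsilon^{-2}$.

(c) We combine (a) and (b). The resulting coefficient of $D_v$ is $(6\kappa+1)\epsilon\le8\epsilon$, and $D_v\le\av_v(\pi)+M_v$ by (\ref{eq:D}). The coefficient of $M_v$ is then at most $2\kappa\epsilon^{-6}+2\epsilon^{-2}+8\epsilon\le3\epsilon^{-6}$.
\end{IEEEproof}

\section{Optimality of the Factor $\log_2e$}

In this section, we show that no policy improves on the factor $\log_2e$ in Theorem \ref{th:all}.

\begin{Theorem}\label{th:sharp}
Let $0<\rho<\log_2e$ and $K\ge0$. There is a line network with Poisson arrivals in which every policy $\pi$ has a node $v$ with
\[
\av_v(\pi)>\rho\,\av_v^*+K(A+M_v).
\]
The construction prescribes only the means and variances of the service times. In particular, they may be Gamma or inverse Gaussian.
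\end{Theorem}

By Lemma \ref{lm:thin}, a policy on a line produces nested partitions of $[0,H]$. Nearby nodes need fine partitions, and distant nodes need coarse ones. The next lemma puts a price on each bit of entropy between the two.

\begin{Lemma}\label{lm:ent}
Let $q>1$, $r>0$ and $n\ge2$. Consider a line with $D_j=q^j$ for $1\le j\le n$. Suppose that, for all large $H$, there are random finite sets $(0,H)\supset\Gamma_1\supseteq\dots\supseteq\Gamma_n$ such that
\[
C_j\triangleq\frac12\Big(Q(\Gamma_j)+\sum_{k\le j}\sigma_k^2|\Gamma_k|\Big)\quad\text{satisfies}\quad\E[C_j]\le rD_jH,\qquad1\le j\le n .
\]
Then
\begin{align}\label{eq:ent}
r\big((n-1)(q-1)+2q\big)\ge(n-1)\log_2q-2\log_2(2r).
\end{align}
\end{Lemma}

\begin{IEEEproof}
Let $\omega_j=1/D_j-1/D_{j+1}$ for $j<n$ and $\omega_n=1/D_n$, so that $\sum_{j\ge k}\omega_j=1/D_k$. Define $C=C_1/D_1+\sum_j\omega_jC_j$. By assumption,
\begin{align}\label{eq:C}
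\E[C]\le rH\big((n-1)(1-1/q)+2\big).
\end{align}

Starting from $\Gamma_n$, we insert the points of $\Gamma_{n-1}\setminus\Gamma_n$ one at a time, then those of $\Gamma_{n-2}\setminus\Gamma_{n-1}$, and so on until we reach $\Gamma_1$. Suppose that a point of $\Gamma_i\setminus\Gamma_{i+1}$ splits an interval into parts of lengths $a$ and $a'$. This lowers $Q$ by $2aa'$. Hence, $Q(\Gamma_j)$ is at least the sum of $2aa'$ over the points with $i<j$. Through the $Q$ terms, we may therefore assign to our point the share $aa'/D_{i+1}$ of $C$. The point belongs to $\Gamma_1,\dots,\Gamma_i$, so its share through the cardinalities is
\[
\frac{\sigma_1^2}{2D_1}+\sum_{k\le i}\frac{\sigma_k^2}{2D_k}=D_1+\frac{1+1/q}2\,(D_i-D_1)\ge\frac{D_i}q .
\]
Its total share is at least
\begin{align}\label{eq:split}
\frac1q\Big(\frac{aa'}{D_i}+D_i\Big)\ge\frac{2\sqrt{aa'}}q\ge\frac{a+a'}q\,h\Big(\frac a{a+a'}\Big),
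\end{align}
where $h$ is the binary entropy in bits. The last step uses the known bound $h(p)\le(4p(1-p))^{1/\ln4}\le2\sqrt{p(1-p)}$ \cite{topsoe}.

Let $\Ent(\Gamma)=\sum_\ell(\ell/H)\log_2(H/\ell)$, where $\ell$ runs over the lengths of the intervals cut by $\Gamma$. The split raises $\Ent$ by exactly $\frac{a+a'}Hh\big(\frac a{a+a'}\big)$. Summing (\ref{eq:split}) over the inserted points gives
\begin{align}\label{eq:C2}
C\ge\frac Hq\big(\Ent(\Gamma_1)-\Ent(\Gamma_n)\big).
\end{align}
By Jensen's inequality, $\Ent(\Gamma_1)\ge\log_2(H^2/Q(\Gamma_1))$ and $\Ent(\Gamma_n)\le\log_2(|\Gamma_n|+1)$. Moreover, $Q(\Gamma_1)\le2C_1$ and $D_n^2|\Gamma_n|\le2C_n$. A second use of Jensen's inequality yields
\[
\E[\Ent(\Gamma_1)]\ge\log_2\frac H{2rD_1},\qquad\E[\Ent(\Gamma_n)]\le\log_2\Big(\frac{2rH}{D_n}+1\Big).
\]
We insert these bounds into (\ref{eq:C2}), compare with (\ref{eq:C}), and let $H\to\infty$.
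\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:sharp}]
Fix $r\in(\rho,\log_2e)$. Since $(\log_2q)/(q-1)\to\log_2e$ as $q\downarrow1$, we can choose $q>1$ with $\log_2q>r(q-1)$. We then choose $n$ so large that (\ref{eq:ent}) fails, and $\epsilon\in\{\frac12,\frac14,\dots\}$ with $\rho+8\epsilon\le r$.

Consider a line of $n$ links whose variances give $D_j=q^j$. Let all mean service times be $\eta$, and let the arrival rate be $1/\eta$. We take $\eta>0$ so small that
\[
\rho(A+4M_j)+K(A+M_j)+2\epsilon^{-6}M_j\le\epsilon D_j\quad\text{for all }j\ge1 .
\]
Suppose that a policy has $\av_j\le\rho\av_j^*+K(A+M_j)$ for all $j\ge1$. By (\ref{eq:single}) and Lemma \ref{lm:thin}, there are nested sets with $\E[C_j]\le(\rho+7\epsilon)D_jH+o(H)$. This is at most $rD_jH$ for large $H$, which contradicts Lemma \ref{lm:ent}.
\end{IEEEproof}

The case $\rho=1$ shows that no non-preemptive policy has an additive guarantee of the form in \cite{bedewy} for general service times.

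The theorem also shows that $\kappa$ cannot be lowered in Theorem \ref{th:region}(b), even if $\pi'$ may be any policy. Indeed, $T_v=\sqrt2(D_v+M_v)$ gives $F_v(T)\le\sqrt2D_v+M_v$, and $\sqrt2\kappa=\log_2e$. A smaller constant, used with a small $\epsilon$ and (\ref{eq:D}), would contradict Theorem \ref{th:sharp}.

\section{Average AoI for Networks with Multiple Paths}\label{sec:top}

In this section, we allow general topologies.

\begin{Theorem}\label{th:top}
If every node has exactly one simple path from the source, then some policy satisfies $\av_v\le6.4\,\av_v^*$ for all $v$. Otherwise, for every $K\ge1$, there are bounded service times and Poisson arrivals for which every policy has a node with $\av_v>K\av_v^*$.
\end{Theorem}

\begin{IEEEproof}
Fix a spanning tree directed away from the source. If simple paths are unique, every link outside the tree leads from a node to one of its ancestors. Such a link can only return packets that the ancestor has already received. Hence, it does not change any $\av_v^*$, and Theorem \ref{th:all} applies.

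Otherwise, some simple path from the source leaves the tree. Let $(y_1,z)$ be its first link outside the tree, and let $y_2$ be the parent of $z$. Then $y_1\ne y_2$, and $z$ is on neither of their tree paths. We name these two nodes $y$ and $y'$ so that $y$ is not on the tree path to $y'$. In particular, $y\ne0$.

Let $n$ be the number of nodes, let $\lambda=1$, and let $m$ be a large integer. We assign service times as follows.
\begin{itemize}
\item The tree link into $y$ is the \textit{variable link}. Its service time is $m^4$ with probability $m^{-4}$, and $1$ otherwise.
\item The link $(y',z)$ has service time $m^2$.
\item All other links among the tree links and $(y_1,z)$ have service time $1$.
\item All remaining links have service time $m^4$.
\end{itemize}

\textit{The individual optima.} The variable link has mean at most $2$ and variance at most $m^4$. The upper bound in (\ref{eq:single}), applied to the tree path to $y$, gives $\av_y^*\le2m^2$ for large $m$.

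For node $z$, let each unit link start a transmission at every integer time, and let $(y',z)$ start one at every multiple of $m^2$. Let the variable link start one at every multiple of $m$ at which it is idle. Each link sends the freshest available packet. Set $u_0(t)=0$ for $t<0$. The route through $y'$ guarantees $u_z(t)\ge u_0(t-2m^2-n)$.

Now let $t\in[km,(k+1)m)$ with $k\ge1$. If the variable link starts a service of length $1$ at time $(k-1)m$, then $u_z(t)\ge u_0(t-2m-n)$. This event fails only if a long service starts at one of the last $m^3$ multiples of $m$ up to $(k-1)m$. Failure has probability at most $1/m$ and is independent of the arrivals. Therefore,
\[
\E[\Delta_z(t)]\le2m+n+1+2m^2/m ,
\]
and $\av_z^*\le5m$ for large $m$.

\textit{The conflict.} Consider a policy with $\av_z\le5Km$. Let $N(H)$ count the starts of the variable link in $[0,H]$. Let $g(t)$ be the time since the last such start, with $g(t)=t$ if there is none. Every packet with a positive stamp at $z$ has crossed either the variable link or a link with service time at least $m^2$. Hence, $\Delta_z(t)\ge g(t)\wedge m^2$.

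Set $x=10Km$, which is at most $m^2$ for large $m$. The set $\{t\le H:g(t)<x\}$ has measure at most $(N(H)+1)x$, so
\[
\int_0^H\Delta_z(t)\,dt\ge x\big(H-(N(H)+1)x\big).
\]
Since $\av_z\le x/2$, we obtain $\liminf_H\E[N(H)]/H\ge1/(20Km)$.

All other links into $y$ have service time $m^4$. Thus, during a long service on the variable link, $\Delta_y$ is at least the elapsed service time. Each start therefore contributes an expected area of at least $m^{-4}\cdot m^8/2$ to $\Delta_y$. It follows that $\av_y\ge m^3/(40K)$. For large $m$, this exceeds $2Km^2\ge K\av_y^*$.
\end{IEEEproof}

\section{Discussion}

The factor $6.4$ holds for all parameter values. The factors $\log_2e$ and $\kappa$ are informative when $A+M_v$ is small relative to $D_v$. This is the regime of frequent arrivals and highly variable service, in which \cite{zou} observes the largest gains from waiting. Along any sequence of trees with $\max_{v\neq0}(A+M_v)/D_v\to0$, Lemma \ref{lm:lower} shows that the additive terms are negligible. The two guarantees then become the ratios $\log_2e+o(1)$ and $\kappa+o(1)$. We have not optimized the coefficient $\epsilon^{-6}$, so the second guarantee is mainly asymptotic. For NBU service times, the bound of \cite{bedewy} is better than ours and also holds against preemptive policies.

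The slot length of a link should reflect the variance accumulated along its path. To see why, consider a line of identical links with standard deviation $\sigma$ and negligible means. By (\ref{eq:single}), one such link in isolation is best run with a period of about $\sigma$. Using this period on every link gives $F_j=(j+1)\sigma/2$ at node $j$. In contrast, Theorem \ref{th:all} gives every node $j$ an average AoI of at most $1.45\sigma\sqrt j+A+4.31M_j$.

If the nodes have weights, one can minimize the convex function $\sum_v\omega_vF_v(T)$ over $\mathcal{T}$ and use the policy of Theorem \ref{th:region}(b). Theorem \ref{th:region}(a) then bounds its distance from the optimal weighted AoI.

\section{Conclusions}

In this paper, we extend waiting before serving from one link to trees of non-preemptive links with finite service variance. A one-packet buffer and a rule based on time stamps keep every node within a constant factor of its own optimum, and no such guarantee exists when some node has two simple paths from the source. Up to terms proportional to the source AoI and the mean path service time, the best factor for trees is exactly $\log_2e$, and a lot-sizing model describes the trade-off among the nodes to within about two percent. The best purely multiplicative factor lies between $\log_2e$ and $6.4$, and its value remains open. The trade-off with average peak AoI, studied for one link in \cite{zou}, is not addressed here.

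\appendix

\subsection{Proof of Lemma \ref{lm:lower}}\label{app:lower}

Let $Y$ be a sum of independent service times, one for each link $e\preceq v$. It has mean $M_v$ and variance $D_v^2$. As in \cite{bedewy}, we follow the first sufficiently fresh packet across each link. For $x>0$, let $Y(x)$ be the sum over $e\preceq v$ of the service time of the first transmission on $e$ with stamp at least $x$. If there is no such transmission, we use an independent copy of the service time.

These transmissions take place one after another, and none starts before $R_0(x)\ge x$. Hence,
\[
R_v(x)\ge R_0(x)+Y(x).
\]
Given the arrival process and the history up to time $x$, the variable $Y(x)$ is distributed as $Y$. The same holds when $x$ is a stopping time.

\subsubsection{The bound $\av_v\ge A+M_v$}
Fix $J>0$ and $H>J$. If $x\le u_0(H-J)$, then $R_0(x)\le H-J$, so $R_v(x)\wedge H\ge R_0(x)+(Y(x)\wedge J)$. For all other $x$, we use $R_v(x)\ge R_0(x)$. By (\ref{eq:area}),
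\[
\E\int_0^H\Delta_v(t)\,dt\ge\E\int_0^H\Delta_0(t)\,dt+\E[Y\wedge J]\,\E[u_0(H-J)] .
\]
Since $\Delta_0(t)^2\le2\int_0^t\Delta_0(s)\,ds$ and $A<\infty$, we have $\E[u_0(t)]=t-O(\sqrt t)$. We divide by $H$, let $H\to\infty$, and then let $J\to\infty$.

\subsubsection{The bound involving $D_v$}
Let $w>0$ satisfy $(w+M_v)^2<D_v^2+2M_v^2$, which means $\E[Y^2-2wY]>w^2$. For $y\ge0$, we have $((y-w)^+)^2\ge y^2-2wy$. By monotone convergence, there is a $J>0$ with
\begin{align}\label{eq:J}
\E\big[\big(((Y\wedge J)-w)^+\big)^2\big]\ge w^2 .
\end{align}
Define the stopping times $x_0=1$ and $x_{k+1}=R_v(x_k)$. For $H>1$, let $N$ be the number of indices $k$ with $x_k\le H$. For $k<N$, set $L_k=(x_{k+1}\wedge(H+J))-x_k$. Then
\[
L_k\ge Y(x_k)\wedge J,\qquad H-1\le\sum_{k<N}L_k\le H+J .
\]
In particular, $\E[N]<\infty$ by Wald's identity. On $[x_k,x_{k+1})$, we have $\Delta_v(t)\ge t-x_k$. Therefore,
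\[
\int_0^{H+J}\Delta_v(t)\,dt\ge\sum_{k<N}\frac{L_k^2}2=w\sum_{k<N}L_k+\frac12\sum_{k<N}\big((L_k-w)^2-w^2\big).
\]
By (\ref{eq:J}), each term of the last sum has nonnegative conditional mean given the history up to $x_k$. Hence, $\av_v\ge w$. Taking the supremum over $w$ gives $(\av_v+M_v)^2\ge D_v^2+2M_v^2$. Both bounds in (\ref{eq:D}) follow, since $(\av_v+M_v)^2-2M_v^2=2\av_v^2-(\av_v-M_v)^2$.

\subsection{Proof of Lemma \ref{lm:upper}}\label{app:upper}

Let $H'=H+\tau_{\max}$. We delete all arrivals from time $H$ on and insert arrivals at $H$ and $H'$. Slotted waiting does not use future arrivals, so the AoI on $[0,H)$ does not change.

Let $I_v=P_v\cap(0,H']$. For a nonnegative random function $f$, define
\[
\langle f\rangle_v=\frac{\tau_v}{H'}\,\E\sum_{t\in I_v}f(t).
\]
The grid $P_v$ is uniformly translated. Thus, if $f$ depends only on the arrivals, then $\langle f\rangle_v=\frac1{H'}\E\int_0^{H'}f(x)\,dx$. In particular, $\langle1\rangle_v=1$.

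Let $Z_v(t)=R_v(t)-R_0(t)$ and $z_v=\langle Z_v\rangle_v$, with $z_0=0$. The choice of $P_v$ inside $P_{v^-}$ is independent of everything on the path to $v^-$, and it keeps each point with probability $\tau_{v^-}/\tau_v$. Hence, $\langle Z_{v^-}\rangle_v=z_{v^-}$. This also holds when $v^-=0$, since $Z_0=0$.

We prove $z_v\le\zeta_v$ by induction along the tree, with $\zeta_0=0$. We drop the index $v$ from $\mu_v$, $\sigma_v$ and $\tau_v$.

\subsubsection{Delay on one link}
Let $t\in I_v$. At time $R_{v^-}(t)$, the parent first holds a stamp of at least $t$. This stamp lies in a later slot than all stamps served so far. Link $v$ therefore starts to serve a stamp of at least $t$ as soon as it is idle. Let $W(t)$ be the time until then, and let $S(t)$ be the ensuing service time. Then $R_v(t)=R_{v^-}(t)+W(t)+S(t)$, so
\begin{align}\label{eq:z}
z_v=z_{v^-}+\langle W\rangle_v+\mu .
\end{align}
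The link makes at most $|I_v|$ transmissions, so these quantities are finite.

\subsubsection{Residual service times}
Consider a transmission $p$ on link $v$, with start time $B_p$ and service time $S_p$. Let its stamp lie in the slot that begins at $t_p\in I_v$. The points $t_p$ are distinct, and $p$ is the first transmission with stamp at least $t_p$. Its stamp is an arrival time, so $R_0(t_p)<t_p+\tau$. Therefore,
\[
B_p-t_p=\phi(t_p)+Z_{v^-}(t_p)+W(t_p),\qquad\phi(t)\triangleq(R_0(t)-t)\,\mathbf{1}\{R_0(t)-t<\tau\}.
\]
Over an interarrival interval of length $g$, the integral of $\phi$ is $(g\wedge\tau)^2/2\le g\tau/2$. Hence, $\langle\phi\rangle_v\le\tau/2$.

We say that $t\in I_v$ waits at time $s$ if $R_{v^-}(t)\le s<R_{v^-}(t)+W(t)$. At such a time, the link is busy with a transmission $p$ for which $t_p<t\le s$. At most $(s-t_p)/\tau$ grid points satisfy this condition. Integrating over the service intervals gives
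\[
\sum_{t\in I_v}W(t)\le\frac1\tau\sum_p\Big(S_p(B_p-t_p)+\frac{S_p^2}2\Big).
\]
Each $S_p$ is independent of the history up to $B_p$. We take expectations, and then extend the sum from the points $t_p$ to all of $I_v$. Using (\ref{eq:z}), we get
\[
\langle W\rangle_v\le\frac\mu\tau\Big(\frac\tau2+z_v-\mu\Big)+\frac{\sigma^2+\mu^2}{2\tau}\le\frac\mu2+\frac{\mu z_v}\tau+\frac{\sigma^2}{2\tau}.
\]
We substitute this into (\ref{eq:z}), and use $z_{v^-}\le\zeta_{v^-}$ and $\zeta_v\le\gamma\tau$:
\[
\Big(1-\frac\mu\tau\Big)z_v\le\zeta_{v^-}+\frac{3\mu}2+\frac{\sigma^2}{2\tau}=\zeta_v-\gamma\mu\le\Big(1-\frac\mu\tau\Big)\zeta_v .
\]
The condition $\zeta_v\le\gamma\tau$ also implies $\mu<\tau$. Hence, $z_v\le\zeta_v$.

\subsubsection{From delay to AoI}
For $x\in(0,H]$, let $t$ be the first point of $P_v$ with $t\ge x$. Then $t\in I_v$, and
\[
R_v(x)-x\le(t-x)+(R_0(t)-t)+Z_v(t).
\]
We integrate over $x$ and use (\ref{eq:area}) to obtain
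\[
\E\int_0^H\Delta_v(t)\,dt\le H'\Big(\frac\tau2+z_v\Big)+\E\int_0^{H'}(R_0(x)-x)\,dx .
\]
The last integral equals $\int_0^H\Delta_0(t)\,dt+\tau_{\max}^2/2$, which completes the proof.

\subsection{Proof of Lemma \ref{lm:thin}}\label{app:thin}

We first replace each transmitted packet by the freshest one available to its link, keeping all start times and service times. This defines a valid policy, because the original policy can be simulated alongside it. By induction along the tree, no AoI increases. We may therefore assume that the stamps sent on each link are nondecreasing in time.

\subsubsection{Construction of $\Gamma_v$ and $N_v$}
Let $G_v$ be the set of stamps in $(0,H)$ that are ever sent on link $v$. Then $G_v\subseteq G_{v^-}$ whenever $v^-\ne0$. Let $\Lambda_v=D_v+M_v$, let $\delta_v$ be the integer power of two in $[\epsilon\Lambda_v,2\epsilon\Lambda_v)$, and let $\theta_v=\delta_v/\epsilon^2$. Both $\delta_v$ and $\theta_v$ are powers of two and are nondecreasing along paths.

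The \textit{cells} of link $v$ are the intervals $(k\delta_v,(k+1)\delta_v]$, $k\ge0$. A cell is \textit{occupied} if it meets $G_v$. Let $n_v\le H/\delta_v+1$ be the number of occupied cells. The set $\Gamma_v$ consists of one point of $G_v$ from each occupied cell, together with all multiples of $\theta_v$ in $(0,H)$. We put $N_v=n_v+H/\theta_v$. Each occupied cell of link $v$ contains an occupied cell of link $v^-$, so (i) holds.

On a line, we rank the stamps by the number of links on which they are sent, and break ties by their values. From each occupied cell, we select the stamp of highest rank. A stamp selected for link $v$ also has the highest rank in the cell of link $v^-$ that contains it. This gives (ii).

To prove (iii), we fix $v$ and drop this index from $\Lambda_v$, $\delta_v$ and $\theta_v$. Let $f(x)=(R_v(x)\wedge H)-x$. By (\ref{eq:area}),
\begin{align}\label{eq:two}
\int_0^H\Delta_v(t)\,dt=\int_0^H(f(x)\wedge\theta)\,dx+\int_0^H(f(x)-\theta)^+\,dx .
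\end{align}
The first integral will pay for $Q(\Gamma_v)$, and the second for the variances.

\subsubsection{The area below $\theta$}
Let $d(x)$ be the distance from $x$ to the next point of $\Gamma_v\cup\{H\}$. Then $d\le\theta$ and $Q(\Gamma_v)/2=\int_0^Hd(x)\,dx$.

For $x<H-\delta$, let $g$ be the first point of $G_v\cup\{H\}$ with $g\ge x+\delta$. No packet is delivered before it arrives, so $g\le x+\delta+f(x+\delta)$. Some point of $\Gamma_v\cup\{H\}$ lies within distance $\delta$ of $g$, and this point is at least $x$. Hence, $d(x)\le2\delta+f(x+\delta)$. Together with $d\le\theta$, this gives
\begin{align}\label{eq:below}
\frac{Q(\Gamma_v)}2\le\int_0^H(f(x)\wedge\theta)\,dx+4\epsilon\Lambda H+\delta\theta .
\end{align}

\subsubsection{The area above $\theta$}
Let $\mathcal{E}=\{e\preceq v:\Lambda_e\ge\epsilon^2\Lambda\}$. For $e\in\mathcal{E}$, we have $\epsilon^3\Lambda\le\delta_e\le\theta$. Therefore,
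\begin{align}\label{eq:beta}
\beta\triangleq\sum_{e\in\mathcal{E}}\frac{\mu_e}{\delta_e}\le\frac{M_v}{\epsilon^3\Lambda},\qquad\sum_{e\in\mathcal{E}}\frac{\sigma_e^2}{\delta_e}\le\frac\Lambda{\epsilon^3}.
\end{align}
Let $i$ index the pairs formed by a link $e\in\mathcal{E}$ and a cell of that link whose right endpoint $x_i$ is at most $H-\sqrt H$. Link $e$ has at most $H/\delta_e$ such cells. Let $\chi_i$ be the indicator that cell $i$ is occupied.

For each $i$, we draw in advance an independent copy $S_i$ of the service time of its link. We use $S_i$ for the first transmission on that link whose stamp lies in the cell, if there is one. All other transmissions use further independent copies. This does not change the law of the system. The variable $S_i$ has no effect until its transmission starts, so $\chi_i$ is independent of $S_i$. Define
\[
\ell_i=\big((S_i\wedge\sqrt H)-2\theta\big)^+ .
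\]

Suppose that $\chi_i=1$, and let $e$ be the link of $i$. The transmission in question starts after $x_i-\delta_e$, and it precedes all transmissions on $e$ with stamps above $x_i$. Hence, $R_v(x)\ge x_i-\theta+S_i$ for $x>x_i$. Since $x_i+\sqrt H\le H$, it follows that
\[
f(x)-\theta\ge x_i+\ell_i-x\qquad\text{for }x\in(x_i,x_i+\ell_i).
\]
Thus, a triangle of area $\ell_i^2/2$ lies under $(f-\theta)^+$.

We call $j$ \textit{covered} if $x_i\le x_j<x_i+\ell_i$ for some $i\ne j$, whether or not cell $i$ is occupied. The intervals $(x_j,x_j+\ell_j)$ of the uncovered indices are pairwise disjoint. Therefore,
\begin{align}\label{eq:cover}
\int_0^H(f(x)-\theta)^+\,dx\ge\frac12\sum_j\chi_j\ell_j^2-\frac12\sum_{j\text{ covered}}\ell_j^2 .
\end{align}

Let $S^{(e)}$ denote a generic service time of link $e$. The event that $j$ is covered depends only on the variables $S_i$ with $i\ne j$, so it is independent of $\ell_j$. By the union bound, its probability is at most
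\[
\sum_{e\in\mathcal{E}}\sum_{k\ge0}\Pr\big[S^{(e)}>2\theta+k\delta_e\big]\le\sum_{e\in\mathcal{E}}\sum_{k\ge1}\Pr\big[S^{(e)}>k\delta_e\big]\le\beta .
\]
If $j$ belongs to link $e$, then $\E[\ell_j^2]\le\sigma_e^2$, because $2\theta\ge\mu_e$. By (\ref{eq:beta}), the subtracted term in (\ref{eq:cover}) has mean at most $\frac12\epsilon^{-6}M_vH$.

Next, as $H\to\infty$,
\[
\E[\ell_j^2]\to\E\big[((S^{(e)}-2\theta)^+)^2\big]\ge\sigma_e^2-4\theta\mu_e .
\]
Only $O(\sqrt H)$ occupied cells of each link in $\mathcal{E}$ are not indexed. Since $\chi_j$ and $\ell_j$ are independent, the first term on the right of (\ref{eq:cover}) has mean at least
\[
\frac12\sum_{e\in\mathcal{E}}\sigma_e^2\,\E[n_e]-2\theta\beta H-o(H).
\]
We have $\theta<2\Lambda/\epsilon$, so $2\theta\beta\le4\epsilon^{-4}M_v$. Altogether,
\begin{align}\label{eq:above}
\frac12\sum_{e\in\mathcal{E}}\sigma_e^2\,\E[n_e]\le\E\int_0^H(f(x)-\theta)^+\,dx+\Big(4\epsilon^{-4}+\frac12\epsilon^{-6}\Big)M_vH+o(H).
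\end{align}

\subsubsection{The remaining terms}
The links $e\preceq v$ outside $\mathcal{E}$ form an initial part of the path, on which $D_e<\epsilon^2\Lambda$. All links satisfy $\delta_e\ge\epsilon D_e$ and $\theta_e\ge D_e/\epsilon$. By (\ref{eq:tel}),
\begin{align}\label{eq:rest}
\frac12\sum_{e\preceq v,\,e\notin\mathcal{E}}\sigma_e^2n_e\le\epsilon\Lambda H+O(1),\qquad\frac12\sum_{e\preceq v}\sigma_e^2\frac H{\theta_e}\le\epsilon\Lambda H .
\end{align}
We add (\ref{eq:below}), (\ref{eq:above}) and (\ref{eq:rest}) in expectation, and use (\ref{eq:two}). Since $\epsilon\le\frac12$, the total error per unit time is at most
\[
6\epsilon\Lambda+\Big(4\epsilon^{-4}+\frac12\epsilon^{-6}\Big)M_v+o(1)\le6\epsilon D_v+2\epsilon^{-6}M_v+o(1).
\]
This proves (iii).

\end{document}
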